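# Necessary and Sufficient Conditions for Consistent Clustering with DBSCAN or Any Other Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the split levels of a cluster tree, and with them the number of clusters, can be estimated consistently. In dimension $d\ge2$ no method is consistent for all continuous densities, and a method that handles the Lipschitz densities fails for a generic continuous one. On the other hand, a one-parameter modification of DBSCAN is complete: given any method that does not overlook true splits, a deterministic parameter sequence makes the modification consistent wherever that method is. We characterize the classes that can be learned in this sense by a geometric condition. For continuous densities in the Sobolev space $W^{s,p}$, consistent clustering is possible if and only if $sp>d-1$.

## 1 Introduction

DBSCAN (Ester et al., 1996) marks the samples that have many neighbors and joins marked samples that are close. It thereby imitates the clusters of Hartigan (1975), the connected components of the level sets $\{h\ge\rho\}$ of the density $h$. Sriperumbudur and Steinwart (2012) proved that a pruned version of DBSCAN finds the lowest level $\rho^*$ at which these sets split, together with the two resulting clusters. Their theorem applies to continuous densities, but the parameters must be matched to a known modulus of continuity. Can a data-driven choice of the parameters, or a different method, do without such knowledge? If not, what exactly has to be known? This paper answers both questions.

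For closely related problems no prior knowledge is needed. In particular, Chaudhuri and Dasgupta (2010) estimate the cluster tree of every continuous density in the sense of Hartigan (1981). That notion tolerates spurious branches, see Eldridge et al. (2015), so it yields neither $\rho^*$ nor the number of clusters. Guarantees for removing such branches were given by Kpotufe and von Luxburg (2011), Chaudhuri et al. (2014), and Wang et al. (2019) in terms of the smoothness of $h$ or the width of its clusters. The most general consistency results for split levels that we know of are those of Steinwart (2011, 2015) and Steinwart et al. (2023), which replace continuity by a thickness assumption on the level sets. All these conditions are sufficient ones. On the real line, the dip test of Hartigan and Hartigan (1985) and the bounds of Donoho (1988) on the number of modes need no smoothness, which might suggest that the conditions can be removed altogether.

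We show that they cannot, and we find the weakest possible one.

1. **No method is universal.** For $d\ge2$, every estimator of $\rho^*$ or of the clusters is inconsistent for some differentiable density with at most three modes, and there is no consistent test of unimodality (Theorem 4.4). For a generic continuous density with a given number of modes, an estimator that handles Lipschitz densities converges along subsequences to *every* level below the true one (Theorem 4.5).
2. **DBSCAN is complete.** Call an estimator sensitive if it eventually finds every true split. For each sensitive estimator, our modification of DBSCAN with a deterministic parameter sequence is strongly consistent for all bounded densities for which that estimator is consistent. A class can be learned by a sensitive estimator if and only if the widths of its bridges obey a common lower bound, which may decay arbitrarily fast (Theorem 4.2).
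3. **The smoothness threshold is $sp=d-1$.** Above it, one explicit parameter sequence works for all continuous densities in all spaces $W^{s,p}$. At or below it, no method works (Corollary 4.7). By comparison, the Sobolev embedding provides Hölder continuity only for $sp>d$.

It is well known that a very thin bridge between two clusters cannot be seen at a fixed sample size. This only excludes *uniform* guarantees. Our negative results need a single density that misleads the estimator infinitely often, and we obtain it by a diagonal construction of the kind used by Devroye and Lugosi (2002). For completeness we borrow from Le Cam and Schwartz (1960) and Dembo and Peres (1994) the idea that a consistent procedure divides the model into countably many weakly closed sets. What is new is that such a set has bridges of uniform width, and that one sample-based algorithm can exploit this. Linking at a radius larger than the smoothing radius follows Steinwart (2011) and Chaudhuri and Dasgupta (2010).

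Section 2 defines split levels and the geometric condition. Section 3 introduces the algorithm and proves finite-sample bounds. Section 4 contains the main results.

## 2 Preliminaries: Level sets, split levels, and thickness

Let $X:=[0,1]^d$, let $B(x,r)$ be the closed Euclidean ball in $\mathbb R^d$, and put $T_r(A):=\bigcup_{x\in A}B(x,r)$. We scale the Lebesgue measure $\mu$ so that $\mu(B(x,r))=r^d$. Let $\mathcal D$ be the set of bounded probability densities on $\mathbb R^d$ that vanish outside $X$. Continuity and smoothness always refer to $\mathbb R^d$. For $h\in\mathcal D$ with distribution $P_h$ we write
$$h_r(x):=r^{-d}P_h(B(x,r)).$$
An *$r$-chain* is a finite sequence of points with consecutive distances at most $r$. Its *inner points* are all but the first and the last. Estimators are measurable and may be randomized. Consistency means convergence in probability, and strong consistency means almost sure convergence.

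**Level sets.** Define
$$h^*(x):=\inf_{r>0}\ \operatorname*{ess\,sup}_{B(x,r)}h,\qquad L_\rho:=\{h^*\ge\rho\}.$$
The function $h^*$ is upper semicontinuous, so $L_\rho$ is compact for $\rho>0$. For continuous $h$ we have $L_\rho=\{h\ge\rho\}$. We use three facts.

- $(a_1)$ We have $h\le h^*$ at all Lebesgue points of $h$. Hence $h_r(x)\ge\rho$ implies $B(x,r)\cap L_\rho\neq\emptyset$.
- $(a_2)$ If $h^*(x)>\rho$, every neighborhood of $x$ contains a Lebesgue point $y$ with $h(y)>\rho$.
- $(a_3)$ Points in one component of $L_\rho$ are joined in it by $r$-chains for every $r>0$. For points in different components there is a $\gamma\in(0,\rho)$ such that no $\gamma$-chain in $L_{\rho-\gamma}$ joins them.

For the last statement, note that such chains with $\gamma\to0$ would have a subsequential Hausdorff limit, which is a connected subset of $L_\rho$.

**Split levels and clusters.** The next two definitions also apply to functions that are not normalized.

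**Definition 2.1.** *Two points are $t$-separated if they lie in different components of $L_\rho$ for some $\rho\in(0,t]$. Let $N_h(t)$ be the supremum of the sizes of sets of pairwise $t$-separated points. The $k$-th split level of $h$ is*
$$\rho_k(h):=\inf\{t>0:N_h(t)>k\}\in[0,\infty],$$
*and $N_h:=N_h(\infty)$ is the number of modes. For $t=\infty$ we simply say separated.*

Thus $N_h(t)$ counts the leaves of the cluster tree cut off at height $t$. Moreover, $N_h=\inf\{k:\rho_k(h)=\infty\}$, and $h$ is unimodal if and only if $\rho_1(h)=\infty$.

**Definition 2.2.** *We call $h$ clusterable if there are levels $0\le\rho^*<\rho^{**}$ with the following properties. The set $L_\rho$ is connected for $\rho\le\rho^*$. For $\rho\in(\rho^*,\rho^{**}]$ it has exactly two components $A_{\rho,1}$ and $A_{\rho,2}$, and each of them decreases in $\rho$. The clusters are then $A_i^*:=\{h>\rho^*\}\cap\bigcup_\rho A_{\rho,i}$.*

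In this case $\rho_1(h)=\rho^*$ and $\rho_2(h)\ge\rho^{**}$. Sriperumbudur and Steinwart (2012) use the supports $M_\rho$ of the measures $\mu(\,\cdot\cap\{h\ge\rho\})$. We have $L_\rho=\bigcap_{\rho'<\rho}M_{\rho'}$, and decreasing intersections of compact connected sets are connected. Hence their densities are clusterable, with the same $\rho^*$ and the same clusters.

For continuous, compactly supported $f,g\ge0$ we record two consequences of Definition 2.1.

- $(b_1)$ Let $f\le g$. Suppose that each $x$ with $g(x)>f(x)$ is connected within $\{g\ge g(x)\}$ to some $x'$ with $f(x')\ge g(x)$. Then $N_g(t)\le N_f(t)$ for all $t$.
- $(b_2)$ Points separated for $f$ are separated for $g$ if $\|f-g\|_\infty$ is small enough.

For $(b_1)$, put $x':=x$ where $f(x)=g(x)$. If $x,y$ lie in different components of $\{g\ge\rho\}$, then $x',y'$ lie in different components of $\{f\ge\rho\}$. For $(b_2)$, take $\gamma$ from $(a_3)$ and consider $\{g\ge\rho-\gamma/2\}$.

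**Thickness.** Let $0<w\le\eta$. Two points are *$(\eta,w)$-linked at level $\rho$* if they are joined by a $5\eta$-chain each of whose inner points $z$ satisfies $h_r(z)\ge\rho$ for some $r\in[w,\eta]$. For $\rho\le0$ any two points are linked.

**Definition 2.3.** *A density $h$ satisfies $\mathrm T(k,t,\eta,w)$ if, for all $x_0,\dots,x_k\in X$, there are $i\ne j$ such that $x_i$ and $x_j$ are $(\eta,w)$-linked at level*
$$\min\{h_\eta(x_i),h_\eta(x_j),t\}-\eta .$$
*A gauge is any function $\psi$ on $(0,1]$ with $0<\psi(\eta)\le\eta$. We call $h$ $(k,t,\psi)$-thick if $\mathrm T(k,t,\eta,\psi(\eta))$ holds for all sufficiently small $\eta$. The class $\mathcal T_k(\psi)$ consists of those $h\in\mathcal D$ that are $(k,t,\psi)$-thick for every $t\in(0,\rho_k(h))$.*

For $k=1$ this says that bumps visible at resolution $\eta$ are joined, below the first split, by bridges visible at resolution $\psi(\eta)$. The condition becomes weaker when $t$ or $w$ decreases. Countably many gauges $\psi_1,\psi_2,\dots$ can always be replaced by the single gauge
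$$\psi(\eta):=\min_{l\le1/\eta}\psi_l(\eta).\tag{1}$$

To verify the condition, suppose that $N_h(t)\le k$ and let $x_0,\dots,x_k$ be given. By $(a_1)$ there are $y_i\in B(x_i,\eta)$ with $h^*(y_i)\ge h_\eta(x_i)$, and two of them are not $t$-separated. This proves the first of the following statements. The second follows by replacing the ends of the chain with $x_i$ and $x_j$.

- $(c_1)$ If $N_h(t)\le k$, then for some $i\ne j$ and $\rho:=\min\{h_\eta(x_i),h_\eta(x_j),t\}$, one component of $L_\rho$ meets both $B(x_i,\eta)$ and $B(x_j,\eta)$.
- $(c_2)$ Suppose that, for all $\rho\in(\eta,t]$, any two points in one component of $L_\rho$ are joined by a $3\eta$-chain whose inner points satisfy $h_w\ge\rho-\eta$. Then $N_h(t)\le k$ implies $\mathrm T(k,t,\eta,w)$.

For example, Steinwart et al. (2023) assume for $\rho\le\rho^{**}$ that $h\ge\rho$ almost everywhere on $M_\rho$. They also assume that, for small $r$, each point of $M_\rho$ is within $cr^\gamma$ of the centers of the $r$-balls contained in $M_\rho$. Since $L_\rho\subset M_{\rho-\eta}$, the hypothesis of $(c_2)$ then holds for $t\le\rho^{**}$, $w=e^{-1/\eta}$, and all small $\eta$.

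**Weak convergence.** We equip $\mathcal D_b:=\{h\in\mathcal D:h\le b\}$ with the weak\* topology of $L_\infty(X)$, in which it is compact and metrizable. A class is called *compact* if it is a closed subset of some $\mathcal D_b$, and *$\sigma$-compact* if it is a countable union of compact classes. In particular, $\mathcal D$ is $\sigma$-compact. If $h^m\to h$ in $\mathcal D_b$, then:

- $(d_1)$ $h^m_r(x_m)\to h_r(x)$ whenever $x_m\to x$.
- $(d_2)$ $\int F\,dP^n_{h^m}\to\int F\,dP^n_h$ for each $n$ and each bounded measurable $F$ on $X^n$.

The first holds because the indicators of the balls converge in $L_1$. The second is clear for products $F_1\otimes\dots\otimes F_n$. Their span is dense in $L_1(X^n)$, and the product densities are bounded by $b^n$.

## 3 The Clustering Algorithm

For a data set $D\in X^n$ we write
$$\hat h_r(x):=\frac{|D\cap B(x,r)|}{nr^d},\qquad \delta:=\delta_n:=n^{-1/(5d)}.$$
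Algorithm 1 has one parameter $\eta$. As in DBSCAN, a sample is a core point if a ball around it contains enough samples, but each sample may choose its own radius between $\delta$ and $2\eta$. Pruning uses only the coarse radius $\eta$. The algorithm therefore accepts evidence for a *connection* at a much finer scale than evidence for a *new cluster*.

> **Algorithm 1.** Estimate the split levels and the first clusters
>
> **Require:** A data set $D\in X^n$ and some $\eta\in[\delta,1]$.
>
> 1. For $x\in D$ compute $c(x):=\max_{\delta\le r\le2\eta}\hat h_r(x)$ and $a(x):=\hat h_\eta(x)-4\eta$.
> 2. For $\rho>0$ put $\mathcal M_\rho:=T_{5\eta}(\{x\in D:c(x)\ge\rho\})$. *Keep* the components of $\mathcal M_\rho$ that contain a sample $x$ with $a(x)\ge\rho$.
> 3. Call $x,y\in D$ *empirically $t$-separated* if they lie in different components of $\mathcal M_\rho$ for some $0<\rho\le\min\{a(x),a(y),t\}$. Let $\hat\rho_k$ be the infimum of all $t$ for which $k+1$ samples are pairwise empirically $t$-separated.
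> 4. If $\hat\rho_1<\infty$, put $\hat\rho:=\hat\rho_1+5\eta$. Let $B_1,B_2,\dots$ be the intersections of $\{\hat h_\delta\ge\hat\rho\}$ with the kept components of $\mathcal M_{\hat\rho}$.
>
> **Return** $\hat\rho_1,\hat\rho_2,\dots$, the count $\hat N:=\min\{k:\hat\rho_k=\infty\}$, and the sets $B_i$.

The $\hat\rho_k$ are the split levels of the tree of kept components. Two core points lie in the same component if and only if a $10\eta$-chain of core points joins them. The tree can thus be computed from the sorted pairwise distances. Note also that $a\le c$.

We call $D$ *regular* if $|\hat h_r(x)-h_r(x)|\le\delta$ for all $x\in\mathbb R^d$ and $r\ge\delta$.

**Lemma 3.1.** *For every $h\in\mathcal D$, the data set is regular with probability at least $1-8(n+1)^{d+2}\exp(-n^{1/5}/32)$. In particular, it is almost surely regular for all large $n$.*

*Proof.* Euclidean balls have VC-dimension at most $d+2$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), with the stated probability the empirical and true masses of all balls differ by at most $n^{-2/5}$. Now use $\delta^{-d}n^{-2/5}=n^{-1/5}\le\delta$ and the Borel–Cantelli lemma. □

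DBSCAN only inspects balls centered at samples. Sriperumbudur and Steinwart (2012, Lemma 3.2) deal with this restriction by means of the modulus of continuity. The next lemma shows that no assumption is needed once the radius may vary. Put
$$\theta:=\tfrac12(\eta^2/4)^d,\qquad\kappa(\eta):=\theta^{\lceil1/\theta\rceil}.$$

**Lemma 3.2.** *Let $D$ be any data set, $z\in\mathbb R^d$, and $\delta/\kappa(\eta)\le r\le\eta$. If $\hat h_r(z)\ge\rho>0$, then some sample $x\in B(z,2\eta)$ satisfies $c(x)\ge(1-d\eta^2)\rho$.*

*Proof.* Put $z_0:=z$, $r_l:=\theta^lr$, and $m:=\lceil1/\theta\rceil$. Suppose that $l<m$ and that we have found $z_l$ with $\hat h_{r_l}(z_l)\ge e^{ld\theta}\rho$.

If $B(z_l,\eta^2r_l)$ contains a sample $x$, then $B(x,(1+\eta^2)r_l)\supset B(z_l,r_l)$. This gives $c(x)\ge(1+\eta^2)^{-d}\rho\ge(1-d\eta^2)\rho$, and we stop.

Otherwise, consider the annulus
$$A:=\{y:(\eta^2-\theta)r_l\le|y-z_l|\le(1+\theta)r_l\}.$$
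It contains $B(x,r_{l+1})$ for every sample $x\in B(z_l,r_l)$, and hence
$$\int_A\hat h_{r_{l+1}}\,d\mu\ge r_l^d\,\hat h_{r_l}(z_l).$$
We have $(1+\theta)^d\le1+2^d\theta$ and $(\eta^2-\theta)^d\ge(\eta^2/2)^d=2^{d+1}\theta$. Therefore $\mu(A)\le(1-2^d\theta)r_l^d\le e^{-d\theta}r_l^d$, and some $z_{l+1}\in A$ satisfies $\hat h_{r_{l+1}}(z_{l+1})\ge e^{(l+1)d\theta}\rho$.

If we never stop, then $\hat h_{r_m}(z_m)\ge2^d\rho$. Any sample $x\in B(z_m,r_m)$ then satisfies $\hat h_{2r_m}(x)\ge\rho$.

In both cases the radius used at $x$ lies in $[\delta,2\eta]$, and $|x-z|\le r(1+\theta)/(1-\theta)\le2\eta$. □

The following lemma shows that true gaps and true peaks are eventually seen.

**Lemma 3.3.** *Let $h\in\mathcal D$.*

*i) If $y,y'$ lie in different components of $L_\rho$, then every sufficiently small $\gamma\in(0,\rho)$ has the following property. For $\eta\le\gamma$ and regular $D$, no component of $\mathcal M_{\rho-\gamma}$ meets both $B(y,\gamma)$ and $B(y',\gamma)$.*

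*ii) Let $y$ be a Lebesgue point with $h(y)>0$, and let $\gamma>0$. For all sufficiently small $\eta$, every regular $D$ contains an $x\in B(y,\eta)$ with $a(x)\ge h(y)-\gamma$.*

*Proof.* i) Such a component yields a $10\eta$-chain of samples with $c\ge\rho-\gamma$, whose ends are within $\gamma+5\eta$ of $y$ and $y'$. By regularity, $\delta\le\eta$, and $(a_1)$, each of these samples is within $2\eta$ of $L_{\rho-2\gamma}$. So a $14\gamma$-chain in $L_{\rho-2\gamma}$ joins $y$ and $y'$. For small $\gamma$ this contradicts $(a_3)$.

ii) For $x\in B(y,\eta)$ we have
$$|\hat h_\eta(x)-h(y)|\le\eta+\eta^{-d}\int_{B(y,2\eta)}|h-h(y)|\,d\mu,$$
and the right side tends to $0$ with $\eta$. Taking $x=y$ shows that $B(y,\eta)$ contains a sample. Applying the bound to that sample gives the claim. □

We can now bound the output of the algorithm from both sides. Only the lower bound requires thickness.

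**Theorem 3.4.** *Let $h\in\mathcal D$, $k\ge1$, $t\in(0,\infty)$, and let $D$ be regular.*

*i) If $\mathrm T(k,t,\eta,w)$ holds, $dt\eta\le1$, and $\delta\le\kappa(\eta)w$, then $\hat\rho_k\ge t-3\eta$.*

*ii) If $t>\rho_k(h)$, there is an $\eta_0>0$, depending only on $h,k,t$, such that $\eta\le\eta_0$ implies $\hat\rho_k\le t$.*

*Proof.* i) Suppose that $x_0,\dots,x_k\in D$ are pairwise empirically $(t-3\eta)$-separated. Let $x_i,x_j$ be the pair given by Definition 2.3. Let $\rho$ be the level at which they are linked, and let $\lambda>0$ be a level at which they are empirically separated. Since $a\le h_\eta-3\eta$, we have $\lambda\le\rho-2\eta$.

Each inner point $z$ of the linking chain thus satisfies $\hat h_r(z)\ge\lambda+\eta$ for some $r\in[w,\eta]$. By Lemma 3.2 there is a sample $x\in B(z,2\eta)$ with
$$c(x)\ge(1-d\eta^2)(\lambda+\eta)\ge\lambda+\eta-d\eta^2t\ge\lambda .$$
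These samples form a $9\eta$-chain from $x_i$ to $x_j$. Hence $x_i$ and $x_j$ lie in one component of $\mathcal M_\lambda$, a contradiction.

ii) Choose $y_0,\dots,y_k$ such that $y_i$ and $y_j$ lie in different components of $L_{\lambda_{ij}}$, where $\lambda_{ij}\le t$. Fix a $\gamma$ that works in Lemma 3.3 i) for all pairs. By $(a_2)$ and Lemma 3.3 ii), for small $\eta$ there are samples $x_i\in B(y_i,\gamma)$ with $a(x_i)\ge h^*(y_i)-\gamma$. Then $x_i$ and $x_j$ are empirically separated at the level $\lambda_{ij}-\gamma\in(0,t]$. □

## 4 Consistency and Its Limits

We call a sequence $\eta_n\to0$ *admissible* for a gauge $\psi$ if
$$\delta_n\le\kappa(\eta_n)\psi(\eta_n)\quad\text{for all large }n.$$
Such sequences exist for every gauge: take $\eta_n=1/j$ for the largest $j\le n$ that satisfies the inequality.

An estimator $\tilde\rho_n$ of $\rho_k$ is *sensitive on* $\mathcal G\subset\mathcal D$ if
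$$P_h^n(\tilde\rho_n>t)\to0\qquad\text{for all }h\in\mathcal G\text{ and }t>\rho_k(h).$$
This is the analogue for split levels of Hartigan's consistency. True splits must eventually be found, while false ones are allowed.

The key to the completeness of Algorithm 1 is that bridges cannot become arbitrarily thin within a compact class.

**Lemma 4.1.** *Let $K\subset\mathcal D$ be compact and $N_h(t)\le k$ for all $h\in K$. Then for every $\eta>0$ there is a $w\in(0,\eta]$ such that all $h\in K$ satisfy $\mathrm T(k,t,\eta,w)$.*

*Proof.* Otherwise there are $h^m\in K$ and $x^m_0,\dots,x^m_k\in X$ that violate $\mathrm T(k,t,\eta,\eta/m)$. Along a subsequence, $h^m\to h\in K$ and $x_i^m\to x_i$. Take $i$, $j$, and $\rho$ from $(c_1)$, applied to $h$. By $(d_1)$,
$$\lambda_m:=\min\{h^m_\eta(x^m_i),h^m_\eta(x^m_j),t\}\to\rho .$$
If $\rho<\eta$, then $\lambda_m-\eta\le0$ for large $m$. The two points are then linked, which is a contradiction.

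If $\rho\ge\eta$, choose an $\eta$-chain in $L_\rho$ from $B(x_i,\eta)$ to $B(x_j,\eta)$. By $(a_2)$ we can move each of its points by at most $\eta$ to a Lebesgue point $z$ with $h(z)>\rho-\eta$. For each such $z$ pick $r\in(0,\eta]$ with $h_r(z)>\rho-\eta$. There are finitely many pairs $(z,r)$. For large $m$ all of them therefore satisfy $r\ge\eta/m$ and $h^m_r(z)>\lambda_m-\eta$. Adding $x_i^m$ and $x_j^m$ as ends gives a chain that links these points for $h^m$, again a contradiction. □

**Theorem 4.2.** *Let $k\ge1$.*

*i) For every sequence with $\delta_n\le\eta_n\to0$, Algorithm 1 is sensitive on $\mathcal D$. If $(\eta_n)$ is admissible for $\psi$, then $\hat\rho_k\to\rho_k(h)$ almost surely for all $h\in\mathcal T_k(\psi)$.*

*ii) Let $\tilde\rho_n$ be any estimator of $\rho_k$ that is sensitive on a $\sigma$-compact class $\mathcal G$, for example on $\mathcal G=\mathcal D$. Then there is a gauge $\psi$ such that $\mathcal T_k(\psi)$ contains every $h\in\mathcal G$ for which $\tilde\rho_n$ is consistent.*

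*Consequently, the following are equivalent for every class $\mathcal F\subset\mathcal D$:*

- *(A) Some estimator of $\rho_k$ is sensitive on $\mathcal D$ and consistent on $\mathcal F$.*
- *(B) $\mathcal F\subset\mathcal T_k(\psi)$ for some gauge $\psi$.*
- *(C) Algorithm 1 with some deterministic sequence $\eta_n\to0$ is strongly consistent for $\rho_k$ on $\mathcal F$.*

*If $\mathcal F$ is $\sigma$-compact, sensitivity can be omitted from (A).*

As far as consistency is concerned, no sensitive method improves on Algorithm 1 with deterministic parameters, however it uses the data. By (1), one sequence serves all $k$ at once, and countable unions of classes satisfying (B) again satisfy (B). Moreover, a single density forms a compact class, on which a constant estimator is consistent. So *every* bounded density, however irregular, is learned with a suitable sequence $(\eta_n)$.

For general $\mathcal F$, some requirement such as sensitivity is unavoidable. The constant estimator $\infty$ is consistent for all unimodal densities, and for $d\ge2$ these have no common gauge by Theorems 4.5 and 4.6 below.

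*Proof.* Part i) follows from Lemma 3.1 and Theorem 3.4.

For ii), write $\mathcal G=\bigcup_lG_l$ with compact $G_l$. For $l,m\in\mathbb N$ and rationals $0<t<t'$, put
$$K:=\{h\in G_l:P_h^n(\tilde\rho_n>t')\ge1/2\text{ for all }n\ge m\}.$$
This class is compact by $(d_2)$. For $h\in K$, sensitivity gives $\rho_k(h)\ge t'$, and hence $N_h(t)\le k$. Lemma 4.1 provides a gauge for which all members of $K$ are $(k,t,\cdot)$-thick. Let $\psi$ combine these countably many gauges as in (1).

Now let $\tilde\rho_n$ be consistent for $h\in G_l$, and let $0<t_0<\rho_k(h)$. Choose rationals with $t_0\le t<t'<\rho_k(h)$. Then $P^n_h(\tilde\rho_n>t')\to1$, so $h$ belongs to the class $K$ for some $m$. Thus $h$ is $(k,t,\psi)$-thick, and therefore $(k,t_0,\psi)$-thick. This shows $h\in\mathcal T_k(\psi)$.

Part ii) gives (A)⇒(B), and part i) gives (B)⇒(C)⇒(A). For the last statement take $\mathcal G=\mathcal F$, on which consistency implies sensitivity. □

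The next theorem passes from levels to clusters. By Theorem 4.2, it applies with a single gauge to all clusterable densities for which a given sensitive method estimates the first two split levels consistently.

**Theorem 4.3.** *Let $h\in\mathcal T_1(\psi)$ be clusterable and $(2,t,\psi)$-thick for some $t>\rho^*$. Let $(\eta_n)$ be admissible for $\psi$. Then almost surely Algorithm 1 returns exactly two sets for all large $n$, and with a suitable numbering*
$$\mu\big((B_i\triangle A_i^*)\setminus\{h=\rho^*\}\big)\to0,\qquad i=1,2 .$$

*Proof.* We consider regular data and large $n$. We know that $\hat\rho\to\rho^*$. After decreasing $t$, we have $\rho^*<t<\rho^{**}$ and, by Theorem 3.4, $\hat\rho_2>t$.

By $(a_1)$ and $(a_2)$ there are Lebesgue points $y_i\in A_{t,i}$ with $h(y_i)>t$. Lemma 3.3 yields samples $x_i\in B(y_i,\eta_n)$ with $a(x_i)\ge t$ that lie in different components of $\mathcal M_t$. It follows that
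$$\text{every kept component at a level }\rho\in(0,t]\text{ contains }x_1\text{ or }x_2,\tag{2}$$
since otherwise three samples would be pairwise empirically $t$-separated. At some level below $\hat\rho$ two components are kept. By (2), $x_1$ and $x_2$ lie in different components at that level, and hence also at the level $\hat\rho$. So $\mathcal M_{\hat\rho}$ has exactly two kept components $V_1\ni x_1$ and $V_2\ni x_2$.

Let $y$ be a Lebesgue point of $h$, so that $\hat h_{\delta_n}(y)\to h(y)$. If $h(y)<\rho^*$, then eventually $y\notin B_1\cup B_2$.

If $h(y)>\rho^*$, fix $\rho$ with $\rho^*<\rho<\min\{h(y),t\}$, and say $y\in A_{\rho,1}$. By Lemma 3.3 ii), $y$ eventually lies in a kept component of $\mathcal M_\rho$. By Lemma 3.3 i) this component does not contain $x_2$, so by (2) it contains $x_1$. Since eventually $\hat\rho<\rho$, we obtain $y\in V_1$ and then $y\in B_1\setminus B_2$. Dominated convergence finishes the proof. □

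We now show that for $d\ge2$ some restriction on the class is needed, whether or not the estimator is sensitive. Below, $W^{s,p}$ is the Sobolev–Slobodeckij space on $\mathbb R^d$, where $s>0$ and $1\le p<\infty$.

**Theorem 4.4.** *Let $d\ge2$. Let $\mathcal S$ be the set of all $h\in\mathcal D$ that are everywhere differentiable and belong to every $W^{s,p}$ with $sp\le d-1$.*

*i) No estimator of $\rho^*$ is consistent for all clusterable $h\in\mathcal S$ with $\rho^*>0$ and at most three modes. The same holds for estimators of the unordered pair $\{A_1^*,A_2^*\}$, with the error measured by symmetric differences.*

*ii) No test of $N_h=1$ against $N_h=2$ is consistent on $\mathcal S$.*

*Proof.* We alternately add a small bump, which the estimator must report, and an invisible ridge, which makes the report false.

*Step 1: the base function.* Use affine coordinates $(u,v)\in\mathbb R\times\mathbb R^{d-1}$ in which $X$ is a large cube around $Q:=[-2,2]\times[-1,1]^{d-1}$. Put
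$$f_0:=\phi_1+2\phi_2+\phi_3+\phi_4 .$$
Each $\phi_i$ is supported in $X$ and is a product of smooth one-dimensional cutoffs, which rise strictly from $0$ to $1$, stay there on an interval, and fall strictly to $0$. We require $\phi_1=1$ on $Q\cup\operatorname{supp}\phi_2$. We also require that $\phi_3$ and $\phi_4$ have disjoint supports, on which $\phi_2=1$. Then $\{f_0\ge\rho\}$ is connected for $\rho\le3$ and has two components for $3<\rho\le4$. We place $\phi_2$ so that on $Q$
$$f_0(u,v)=1+\varphi(u),\qquad\varphi=0\text{ on }[-2,0],\quad\varphi'>0\text{ on }(0,2],\quad\varphi(2)=1 .$$

*Step 2: bumps and ridges.* Let $\beta\ge0$ be smooth with support $[-2,2]$ and $\beta'>0$ on $(-2,1]$. Let $\alpha\ge0$ be a smooth unimodal bump with support $[-3/2,-1]$, on which $|\alpha'|<\beta'$. For some $\epsilon_0>0$ and all $\epsilon\in(0,\epsilon_0]$, the function $\varphi+\epsilon(\alpha+\beta)$ is then strictly increasing on $[-2,2]$. Let $\chi$ be a smooth radial bump on $\mathbb R^{d-1}$ with $\chi(0)=1$, supported on the unit ball and strictly decreasing in $|v|$ there.

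Choose $v_j$ with $|v_j|=2^{-j}$, and put $r_j:=2^{-j}/4$ for $j\ge1$. Given integers $1=n_0<n_1<\cdots$, to be fixed in Step 3, define $\epsilon_j:=\epsilon_04^{-j}/n_{j-1}$ and
$$b_j(u,v):=\epsilon_j\,\alpha(u)\,\chi\Big(\frac{v-v_j}{r_j}\Big),\qquad q_j(u,v):=\epsilon_j\,\beta(u)\,\chi\Big(\frac{n_j(v-v_j)}{r_j}\Big).$$
For different $j$ these functions are supported in disjoint tubes $[-2,2]\times\{|v-v_j|\le r_j\}$ inside $Q$. Put
$$f_j:=f_0+\sum_{l\le j}(b_l+q_l)\quad(j\le\infty),\qquad g_j:=f_{j-1}+b_j .$$

From a point with $f_j>f_0$, move radially to the axis of its tube, and then along the axis to $u=2$. The function $f_j$ strictly increases along this path, and $f_j=f_0=2$ at its end. By $(b_1)$, the set $\{f_j\ge\rho\}$ is connected for $\rho\le3$. It equals $\{f_0\ge\rho\}$ for $\rho\le1$ and for $\rho>2$. Thus $f_\infty$ has two modes, split level $3$, and the clusters $\{\phi_3>0\}$ and $\{\phi_4>0\}$.

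In contrast, $f_{j-1}=1$ on the support of $b_j$. So $g_j$ is clusterable with three modes and split level $1$, and $\{b_j>0\}$ is one of its clusters.

Each $g_j$ is smooth. The function $f_\infty$ is smooth off $\{v=0\}$, and it is differentiable on that set because $0\le f_\infty-f_0\le C|v|^2$. For $r\le1$ and integers $m\ge0$, the $W^{m,p}$-norm of $\beta(u)\chi(v/r)$ is at most $Cr^{(d-1)/p-m}$, and the same holds with $\alpha$ in place of $\beta$. For non-integer $s<m$, the interpolation inequality $\|\cdot\|_{W^{s,p}}\le C\|\cdot\|_p^{1-s/m}\|\cdot\|_{W^{m,p}}^{s/m}$ extends this bound to $Cr^{(d-1)/p-s}$. Hence $\|b_j+q_j\|_{W^{s,p}}\le C4^{-j}$ whenever $sp\le d-1$. The normalized versions $\bar g_j$ and $\bar f_\infty$ therefore belong to $\mathcal S$.

*Step 3: the sample sizes.* Let $Z:=\int f_0\,d\mu$, and take $\epsilon_0$ so small that $\int f_\infty\,d\mu<3Z/2$ for every choice of $(n_j)$. Then
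$$\rho_1(\bar g_j)\le1/Z,\qquad\rho_1(\bar f_\infty)>2/Z .$$
Suppose that $\tilde\rho_n$ is consistent on the class in i). Since $g_j$ depends only on $n_0,\dots,n_{j-1}$, we can recursively choose $n_j$ such that the event $E_j:=\{\tilde\rho_{n_j}<2/Z\}$ has probability at least $1-1/j$ under $\bar g_j$. Using $d\ge2$, we find
$$\|f_\infty-g_j\|_1=\|q_j\|_1+\sum_{l>j}\|b_l+q_l\|_1\le C4^{-j}/n_j .$$
The $n_j$-fold products of the two normalized densities thus have total variation distance $O(4^{-j})$. So the probability of $E_j$ tends to $1$ under $\bar f_\infty$, which contradicts consistency.

For an estimator of the clusters, let $E_j$ be the event that one of the two returned sets has measure at most $2\mu(\{b_j>0\})$. This bound tends to $0$, whereas both clusters of $\bar f_\infty$ have positive measure. For ii), omit $\phi_3$ and $\phi_4$, so that $f_\infty$ has one mode and $g_j$ has two. Then let $E_j$ be the event that the test reports two modes. □

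In this construction the level sets up to a suitable $\rho^{**}$ are the closures of their interiors, so they coincide with the sets $M_\rho$. Part i) thus applies to the class of Sriperumbudur and Steinwart (2012, Theorem 4.1), and the prior knowledge required there cannot be removed.

The next theorem shows that such failures are typical. Let $\mathcal H_k$ be the set of continuous $h\in\mathcal D$ with exactly $k$ modes and $\rho_1(h)>0$, equipped with the supremum metric. Put $\sigma(h):=\min\{\rho_1(h),\max h\}$, which equals $\rho_1(h)$ if $k\ge2$.

**Theorem 4.5.** *Let $d\ge2$ and $k\ge1$. Let $\tilde\rho_n$ be consistent for $\rho^*$ for every clusterable Lipschitz density. Then $\mathcal H_k$ is a Baire space, and all $h\in\mathcal H_k$ outside a meagre set have the following property: every $t\in(0,\sigma(h))$ is the limit in probability of a subsequence of $(\tilde\rho_n)$.*

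*Proof.* Let $h\in\mathcal H_k$ and $0<t'<\sigma(h)$. We first claim that every continuous, compactly supported $f\ge0$ with $N_f\le k$ and sufficiently small $\|f-h\|_\infty$ satisfies
$$N_f=k,\qquad\{f\ge\rho\}\text{ is nonempty and connected for all }\rho\le t'.\tag{3}$$
To see this, choose $k$ pairwise separated points at which $h\ge\sigma(h)$. By $(b_2)$ they remain separated for $f$. They lie in the connected set $\{h\ge(t'+\sigma(h))/2\}$, which is contained in $\{f\ge t'\}$. A second component of $\{f\ge\rho\}$ would supply a further separated point, contradicting $N_f\le k$.

The continuous densities with at most $k$ modes form a complete metric space by $(b_2)$. By (3), $\mathcal H_k$ is open in this space, and hence it is a Baire space.

For rational $t>0$ and $m\in\mathbb N$, consider the open set
$$O_{t,m}:=\big\{h\in\mathcal H_k:P_h^n(|\tilde\rho_n-t|<1/m)>1-1/m\text{ for some }n\ge m\big\}.$$
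It suffices to show that its closure contains $\{\sigma>t\}$. Indeed, each set $\{\sigma>t\}\setminus O_{t,m}$ is then nowhere dense. Outside their union, the assertion follows by approximating a given level with rationals.

So let $h\in\mathcal H_k$ and $t<t'<\sigma(h)$, and let $\epsilon<\min\{t,t'-t\}$ be small. Choose $\Lambda$ such that $|h(x)-h(y)|\le\epsilon+\Lambda|x-y|$ for all $x,y$, and put
$$f(x):=\max_y\big(h(y)-\epsilon-\Lambda|x-y|\big)_+ .$$
This function is Lipschitz, and $(h-\epsilon)_+\le f\le h$. On the segment from $x$ to a maximizing $y$ we have $f\ge f(x)$. Hence $(b_1)$ gives $N_f\le k$, and (3) applies.

Pick $z$ with $f(z)=t$, and add a cone:
$$g(x):=\max\{f(x),\,t+\epsilon-\Lambda'|x-z|\}.$$
Here $\Lambda'$ is so large that $B(z,(t+\epsilon)/\Lambda')\subset\{|f-t|<\epsilon\}$. For $0<\rho\le t+\epsilon$, the set $\{g\ge\rho\}$ is the union of the connected set $\{f\ge\rho\}$ and a ball around $z$. The two intersect for $\rho\le t$ and are disjoint for $\rho=t+\epsilon$. So $g$ is clusterable and Lipschitz, with split level in $[t,t+\epsilon)$.

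Since $\int g\,d\mu=1+O(\epsilon)$, the normalized version $\bar g$ satisfies $|\rho_1(\bar g)-t|<1/m$ for small $\epsilon$. By consistency, the inequality defining $O_{t,m}$ holds for $\bar g$ and some $n\ge m$.

Finally, let $\Gamma$ be a polygonal path in the open set $\{f>t-\epsilon\}$ from $z$ to a point with $f\ge t+\epsilon$. It exists by (3). Put
$$g_M(x):=\max\{g(x),\,t+\epsilon-M\operatorname{dist}(x,\Gamma)\}.$$
For large $M$ this function is supported in $X$ and satisfies $f\le g_M\le f+2\epsilon$. From a point $x$ with $g_M(x)>f(x)$ we can move straight to $\Gamma$ and then along $\Gamma$ to its end, without leaving $\{g_M\ge g_M(x)\}$. By $(b_1)$ and (3), the normalized version $\bar g_M$ belongs to $\mathcal H_k$.

Since $d\ge2$, the path $\Gamma$ is a null set, and so $\|\bar g_M-\bar g\|_1\to0$ as $M\to\infty$. Hence $\bar g_M\in O_{t,m}$ for large $M$, while $\|\bar g_M-h\|_\infty=O(\epsilon)$. □

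It remains to locate the boundary between the positive and the negative results on a familiar scale. Note that $\eta_n=1/\log\log n$ is admissible for the gauge $\psi_0(\eta):=e^{-1/\eta}$.

**Theorem 4.6.** *Let $h\in\mathcal D$ be continuous, let $\psi$ be a gauge, and assume one of the following:*

*(a) $h$ has a nondecreasing modulus of continuity $\omega$ with $\omega(\psi(\eta))<\eta$ for small $\eta$.*

*(b) $d=1$.*

*(c) $h\in W^{s,p}$ for some $s,p$ with $sp>d-1$, and $\psi\le\psi_0$.*

*Then $h\in\mathcal T_k(\psi)$ for all $k$. For admissible $(\eta_n)$ we almost surely have $\hat\rho_k\to\rho_k(h)$ for all $k$, and $\hat N\to N_h$. If $h$ is clusterable, we also have $\mu(B_i\triangle A_i^*)\to0$ almost surely.*

Case (a) is the setting of Sriperumbudur and Steinwart (2012). In case (c) we do not control $\|h-h_w\|_\infty$. Instead we show that the set on which $h_w$ is inaccurate is too small to interrupt a connected set over any appreciable distance. The covering estimate used for this is a standard device of potential theory, see Adams and Hedberg (1996).

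*Proof.* We verify the hypothesis of $(c_2)$ for $w:=\psi(\eta)$ and small $\eta$. Let $y,y'$ lie in a component $\Gamma$ of $L_\rho$.

In case (a), any $\eta$-chain in $\Gamma$ works. In case (b), say $y\le y'$. If $y'-y\le3\eta$, no inner points are needed. Otherwise we take them from $[y+\eta,y'-\eta]$, where $h_w\ge\rho$.

In case (c), put $q:=p(s+1)$ and $\vartheta:=sp-d+1>0$. For an integer $m>s$, the $m$-th order differences satisfy $\|\Delta_v^mh\|_p^p\le C|v|^{sp}$. Since $h$ is bounded, this gives $\|\Delta_v^mh\|_q^q\le C|v|^{sp}$. Thus $h$ lies in the Besov space $B^{sp/q}_{q,\infty}$. Because $sp/q<1$, this space is also described by first differences (Triebel, 1983, Section 2.5.12), and so
$$\|h(\cdot+v)-h\|_q^q\le C|v|^{sp}.\tag{4}$$

Put $r_l:=2^{-l}w$ and $\xi:=2^{-\vartheta/(2q)}$. By continuity, $h_{r_l}\to h$ pointwise. The set $E:=\{|h-h_w|>\eta\}$ is therefore covered by the sets
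$$E_l:=\{|h_{r_l}-h_{r_{l+1}}|>(1-\xi)\xi^l\eta\},\qquad l\ge0 .$$
Jensen's inequality gives
$$|h_r(x)-h_{r/2}(x)|^q\le2^dr^{-2d}\int_{B(x,r)}\int_{B(0,2r)}|h(z+v)-h(z)|^q\,d\mu(v)\,d\mu(z).$$
By (4), the sum of the right side over disjoint balls $B(x,r)$ is at most $Cr^{sp-d}$. A maximal family of disjoint balls of radius $r_l$ with centers in $E_l$ thus has at most $Cr_l^{sp-d}\eta^{-q}2^{l\vartheta/2}$ members. The doubled balls cover $E_l$. Altogether, $E$ is covered by balls whose diameters sum to at most
$$C\eta^{-q}w^\vartheta\sum_{l\ge0}2^{-l\vartheta/2},$$
which is less than $\eta$ for small $\eta$, because $w\le e^{-1/\eta}$.

Let $S$ be the set of points that can be reached from $y$ by $\eta$-chains in $(\Gamma\setminus E)\cup\{y,y'\}$, and suppose that $y'\notin S$. The function $F:=\operatorname{dist}(\cdot,S)$ then satisfies $F(y)=0$ and $F(y')\ge\eta$. Since $\Gamma$ is connected, $F$ takes every value in $(0,\eta)$ on $\Gamma$. By the definition of $S$, it can do so only at points of $E$. But $F$ is $1$-Lipschitz, so $F(E)$ is covered by intervals of total length less than $\eta$. This contradiction shows $y'\in S$. A shortest chain from $y$ to $y'$ has its inner points in $\Gamma\setminus E$, where $h_w\ge\rho-\eta$.

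In all three cases, $h$ is therefore $(k,t,\psi)$-thick whenever $N_h(t)\le k$. Theorem 4.2 gives $\hat\rho_k\to\rho_k(h)$. For regular data, a finite $\hat\rho_k$ is at most $\max h$, and hence $\hat N\to N_h$ as well.

Now let $h$ be clusterable. By Theorem 4.3, it remains to bound $\mu(B_i\cap\{h=\rho^*\})$. We eventually have $\hat\rho_1\ge\rho^*-3\eta_n$. This is trivial if $\rho^*=0$, and otherwise it follows from $N_h(\rho^*)=1$ and Theorem 3.4 i). Consequently,
$$B_i\cap\{h=\rho^*\}\subset\{h=\rho^*,\ h_{\delta_n}\ge h+\eta_n\}.$$
In case (a) the right side is empty. In case (b) it lies within $\delta_n$ of the endpoints of the intervals $A_1^*$ and $A_2^*$. In case (c), Markov's inequality and (4) bound its measure by $C\eta_n^{-q}\delta_n^{sp}$, which tends to $0$. □

Theorems 4.4 and 4.6 together give the exact threshold.

**Corollary 4.7.** *Let $d\ge1$, $s>0$, and $1\le p<\infty$. There is an estimator of $\rho^*$ that is consistent for all continuous clusterable densities in $W^{s,p}$ if and only if $sp>d-1$. The same holds for the clusters, and for the number of modes of continuous densities in $W^{s,p}$. Whenever these problems can be solved, Algorithm 1 with $\eta_n=1/\log\log n$ solves them without knowing $s$ or $p$.*

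Admissible sequences decrease slowly, and the gauge in Theorem 4.2 ii) is not explicit, so Algorithm 1 by itself is not meant to converge quickly. Its wide range of consistency can, however, be combined with fast rates for the level. Let $h$ be clusterable and Hölder-continuous with exponent $\alpha\le1$, and let $(\eta_n)$ be admissible for a gauge $\psi\le\psi_0$. Then $\mathcal M_\rho\subset L_{\rho-C\eta_n^\alpha}$, so the samples $x_1,x_2$ in the proof of Theorem 4.3 are separated at a level $\rho^*+O(\eta_n^\alpha)$. Together with $\hat\rho_1\ge\rho^*-3\eta_n$, this gives $|\hat\rho_1-\rho^*|=O(\eta_n^\alpha)$.

Now take any estimator with a polynomial rate for such densities, for example that of Sriperumbudur and Steinwart (2012). Return its value if it is within $1/\log(1/\eta_n)$ of $\hat\rho_1$, and return $\hat\rho_1$ otherwise. Since $\eta_n\ge\delta_n$, this tolerance is at least of order $1/\log n$. The combined estimator therefore keeps the polynomial rate for Hölder densities, and it is consistent on all of $\mathcal T_1(\psi)$.
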